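# CAUSAL MATCHING WITH AN UNCALIBRATED PROGNOSTIC RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must a prognostic score get distances right before it can be used for matching? We show that its order is enough. The existing mean squared error (MSE) bound for matching on a rank-learned score relies on Gumbel calibration, contains an unevaluated oracle matching cost and grows linearly in the donor cap. We prove a finite-sample theorem that implies this bound. It also allows an unknown link of bounded variation, with no oracle cost and no regularity of the score distribution. Under overlap, it is uniform over all caps above an explicit threshold, including matching with replacement. For bounded prognosis and every law of location noise, the MSE for the average treatment effect on the treated (ATT) is then at most linear in the excess probability of misordering two outcomes, plus a parametric term. With at least twice the threshold capacity, matching is minimax up to universal constants, jointly in score error, overlap, noise, prognosis range and both arm sizes.

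## 1 INTRODUCTION

Prognostic matching pairs each treated patient with a control of similar expected untreated outcome (Hansen, 2008). Anonymous (2027) learn the score from comparisons of historical outcomes and then match a future cohort of $N_1$ treated patients and $N_0$ controls. When each donor may be used $r$ times, their main theorem gives

$$\mathrm{MSE}\le\Big(\sqrt{A_r}+2s\sqrt{2C_r\varepsilon^2}\Big)^2+\frac{v(1+r)}{N_1},\qquad C_r=\omega_1+\frac{rN_0}{N_1}\omega_0.\tag{1}$$

Here $A_r$ is the expected cost of matching on true prognosis, and $\varepsilon$ is the centered $L^2$ error of the score for prognosis divided by a scale $s$. The constant $v$ bounds outcome variances, and $\omega_a$ bounds the density ratio of future arm $a$ to the historical controls.

This guarantee has three gaps. The score must be nearly affine in prognosis, which their analysis obtains from Gumbel noise. The cost $A_r$ is not bounded. For matching with replacement, $r=N_1$, the right side exceeds $v$ at every sample size.

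We close all three for the same estimator, with randomized tie-breaking. An optimal assignment never passes over a donor with spare capacity. This property involves only the order of the scores, and it lets us dominate donor reuse and prognosis imbalance by two queues whose moments have distribution-free bounds.

Theorem 1 is the resulting transfer bound. Corollary 1 expresses it through ranking risk under arbitrary location noise. Theorem 2 shows that the rate and the capacity threshold are optimal.

### 1.1 Related work

Reuse counts for matching with replacement are analyzed by Abadie & Imbens (2006) and Lin et al. (2023). Recent error bounds treat general domains and unbounded supports under density and smoothness conditions (Viel et al., 2025; Viel, 2026). For a correctly specified scalar score, Galvao et al. (2026) drop the lower bound on the score density but keep its continuity and a Lipschitz outcome model.

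Without replacement, Sävje (2022) shows that a local shortage of controls causes inconsistency; Theorem 2(b) is a finite-sample form of that observation. Jin (2026) proves root-$n$ negligible imbalance for $C^2$ functions in up to three dimensions, assuming a smooth positive density and propensities bounded below $1/2$ by a margin. Her moment bounds are faster for such functions. Ours concern a scalar score and allow discontinuous links, arbitrary score laws, score error, every cap and critical capacity.

Akbarpour et al. (2021) use a random walk to bound matching distances on a line and to separate balanced from excess supply. We also use a walk, to control donor weights and signed imbalance when the arms have different laws. The queue recursion is due to Lindley (1952), and our Poisson comparison is a standard type of supermodularity argument (Müller & Stoyan, 2002).

For binary labels, Narasimhan & Agarwal (2013) bound the error of a monotonically recalibrated score by its ranking regret. Tang et al. (2025) show that a misspecified Bradley–Terry fit orders items by win rate. Proposition 1 gives quantitative counterparts for real outcomes. Our learning rates apply the methods of Clémençon et al. (2008), and the random partition in our lower bound follows the structure-agnostic approach of Balakrishnan et al. (2023).

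## 2 Score order and future matching

### 2.1 Cohorts, estimand and conditions

We condition on the historical sample, so the fitted score $g$ is a fixed measurable function. We also condition on the future arms $\mathcal T,\mathcal C$, of sizes $N_1\ge1$ and $N_0\ge2$. With $m_a(x)=\mathbb E[Y(a)\mid X=x]$, the estimand is

$$\tau_X=\frac1{N_1}\sum_{i\in\mathcal T}\{m_1(X_i)-m_0(X_i)\}.$$

**A1 (future sampling):** future units are independent, with covariate law $Q_a$ in arm $a$. An observed outcome in arm $a$ has conditional mean $m_a(X)$ and conditional variance at most $v$. The mean condition follows from consistency and mean exchangeability.

A1 is assumed throughout. The remaining conditions are used only where named.

**A2 (historical location noise):** the $n$ historical controls are iid, with $X\sim P$ and $Y=\Theta\{m_0(X)+\xi\}$. The map $\Theta$ is strictly increasing, $\xi$ is independent of $X$ with arbitrary law, and $Q_0\le\omega_0P$.

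**A3 (bounded prognosis):** $m_0$ takes values in a closed interval $I$ of length $D>0$.

**A4 (overlap):** $Q_1\le\omega Q_0$.

We write $\|\cdot\|_Q$ for the $L^2(Q)$ norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The letters $c,C$ denote positive universal constants.

### 2.2 Comparison risks

For independent historical controls, put $d_g=g(X)-g(X')$ and $B=\mathbf 1\{Y>Y'\}$. The discordance risk and the RankNet risk are

$$\mathcal L(g)=\tfrac12-\tfrac12\mathbb E[\operatorname{sgn}(Y-Y')\operatorname{sgn}(d_g)],\qquad R(g)=\mathbb E[\log(1+e^{d_g})-Bd_g].$$

Thus $\mathcal L$ is the probability of misordering two outcomes, with ties counted as one half. Let $\mathcal E(g)=\mathcal L(g)-\mathcal L(m_0)$, and let $R_*$ be the infimum of $R$ over bounded scores.

### 2.3 Local donor assignment

Fix an integer cap $r$ with $rN_0\ge N_1$. Let $\mathcal J_r$ contain the maps $J:\mathcal T\to\mathcal C$ whose reuse counts $K_j=|J^{-1}(j)|$ are at most $r$. Define

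$$|f|_J^2=\frac1{N_1}\sum_{i\in\mathcal T}\{f(X_i)-f(X_{J(i)})\}^2,\qquad A_r=\mathbb E\min_{J\in\mathcal J_r}|m_0|_J^2,\qquad\widehat\tau=\frac1{N_1}\sum_{i\in\mathcal T}(Y_i-Y_{J(i)}).$$

Rank the future units by $g$, breaking ties with independent uniform marks. Call $J\in\mathcal J_r$ **local** if it is chosen without future outcomes and every control ranked strictly between a treated unit and its donor has $K_j=r$.

The **optimal assignment** minimizes $|g|_J$, as in Anonymous (2027). Among minimizers we take one with the least total rank distance. It is local, because switching to an intervening donor with spare capacity cannot raise the score cost and strictly lowers the rank distance. Greedy nearest-available matching is local in any processing order, with the same tie rule. Any $r\ge N_1$ gives matching with replacement.

## 3 From ranking error to matching MSE

We compare prognosis with $\varphi\circ g$ for a link $\varphi$. The link appears only in the analysis and is never estimated.

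### 3.1 Order without calibration

**Proposition 1 (Ranking risk controls link error).** *Assume A2 and A3, and let $\pi=\mathbb P(|\xi-\xi'|\le D)>0$.*

*(a) For every score $g$, some nondecreasing $\varphi:\mathbb R\to I$ satisfies*
$$\big(\mathbb E_P|m_0-\varphi\circ g|\big)^2\le24D^2\mathcal E(g)/\pi.$$

*(b) Suppose $\xi-\xi'$ has a density that is at least $1/\sigma$ on $[-D,D]$. For every bounded score $g$, some nondecreasing $\varphi:\mathbb R\to I$ satisfies*
$$\|m_0-\varphi\circ g\|_P^2\le\sigma^2\{R(g)-R_*\}/4.$$

Part (a) includes noiseless, discrete and infinite-mean errors. Part (b) includes Gaussian, Cauchy and contaminated Gumbel errors, for which the logistic comparison model is misspecified.

### 3.2 Learning an ordered score

**Proposition 2 (Learning beyond Gumbel noise).** *Assume A2 and A3, and let $\mathcal G$ be a finite class. Empirical risks average over all pairs of $n\ge2$ historical controls. Each of the following holds with probability at least $1-\delta$.*

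*(a) Suppose $\mathcal G$ contains a strictly increasing transform of $m_0$, and $m_0(X)$ has density at most $\bar f$ under $P$. An empirical minimizer of $\mathcal L$ satisfies*
$$\mathcal E(\widehat g)\le\frac{C\bar fD}{\pi}\cdot\frac{\log(4|\mathcal G|/\delta)}n.$$

*(b) Under the noise condition of Proposition 1(b), suppose all scores in $\mathcal G$ are bounded by $M$ and one has risk $R_*$. Put $\kappa=\mathrm{sigmoid}'(2M)$ and $\ell=\log(1+e^{2M})$. An empirical minimizer of $R$ satisfies*
$$R(\widehat g)-R_*\le\Big(\frac4\kappa+\frac{4\ell}3\Big)\frac{\log(|\mathcal G|/\delta)}{\lfloor n/2\rfloor}.$$

The learner in (a) is maximum rank correlation (Han, 1987). Part (b) is the learning bound of Anonymous (2027), with a first-order condition in place of their Gumbel model.

### 3.3 Order-based MSE transfer

For any $\lambda>0$, define

$$h=\sup_E\{Q_1(E)-\lambda Q_0(E)\},\qquad\mu=\frac{\lambda N_1}{N_0-1}.$$

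The quantity $h$ is the treated mass left uncovered at density ratio $\lambda$, and $\mu$ bounds the covered demand per donor. Put $\nu=r\mu/(r-\mu)$ if $r>\mu$ and $\nu=\infty$ otherwise, and let

$$\Gamma^2=\min\{4N_1(1+\mu),\ 2\nu+4\nu^2\}.$$

**Theorem 1 (Order-to-matching transfer at every cap).** *Assume A1. For every score $g$, local map $J$ and $\lambda>0$,*

$$\mathbb E(\widehat\tau-\tau_X)^2\le b^2+\frac v{N_1}\big[1+\min\{r,\ 4+9\mu+4rh\}\big],\tag{2}$$

*where $b=\big\|N_1^{-1}\sum_i\{m_0(X_i)-m_0(X_{J(i)})\}\big\|_2$. For any link $\varphi$, with $e=m_0-\varphi\circ g$, the following bounds hold.*

*(a) If $\mu\le r$ and $\varphi$ has total variation $V<\infty$, then*
$$b\le\|e\|_{Q_1}+\sqrt{\frac{N_0}{N_1}}\min\big\{\sqrt r,\ \sqrt{3\mu}+\sqrt{2rh}\big\}\|e\|_{Q_0}+V\Big(h+\sqrt{\frac h{N_1}}+\frac\Gamma{N_1}\Big).$$

*(b) If $\mu\le r$, A3 holds and $\varphi:\mathbb R\to I$ is nondecreasing, then*
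$$b\le\frac{5\mu N_0}{N_1}\,\mathbb E_{Q_0}|e|+4Dh+8D\sqrt{\frac{1+\mu}{N_1}}.$$

*(c) If $J$ is the optimal assignment and $\varphi$ is affine, then*
$$b\le\sqrt{A_r}+2\|e\|_{Q_1}+2\sqrt{\frac{\bar rN_0}{N_1}}\,\|e\|_{Q_0},$$
*where $\bar r=\min\{r,3\mu\}$ if $h=0$, and $\bar r=r$ otherwise.*

Part (c) implies (1). Under its hypotheses an affine link has $\|e\|_{Q_a}\le s\sqrt{\omega_a}\,\varepsilon$, and $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. Parts (a) and (b) remove both calibration and $A_r$. Their condition $\mu\le r$ restricts only the choice of $\lambda$, so they apply at every cap. Under A4, the choice $\lambda=\omega$ gives $h=0$.

**Corollary 1 (ATT error from ranking risk).** *Assume A1–A4. Every local map with $r\ge\omega N_1/(N_0-1)$ satisfies*

$$\mathbb E(\widehat\tau-\tau_X)^2\le\frac{C\omega^2\omega_0^2D^2}{\pi}\,\mathcal E(g)+C(v+D^2)\Big(\frac1{N_1}+\frac\omega{N_0}\Big).\tag{3}$$

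*Under the conditions of Proposition 1(b), the first term may be replaced by $C\omega\omega_0\sigma^2\{R(g)-R_*\}$.*

To prove this, take $\lambda=\omega$ and note that $\mu/N_1\le2\omega/N_0$. Then insert Proposition 1(a) into Theorem 1(b), or Proposition 1(b) into Theorem 1(a). With the other quantities fixed, either learner in Proposition 2 therefore has future MSE $O(n^{-1}+N_1^{-1}+N_0^{-1})$, with historical probability at least $1-\delta$.

The main step in Theorem 1 is deterministic. Sweep through the score order, letting treated patients join a queue and letting each control serve up to $r$ of them. Let $W^+$ and $W^-$ be the queue lengths for the two sweep directions. For every local map, the control at position $S_j$ satisfies

$$K_j\le W^+(S_j)+W^-(S_j).$$

The net number of matches crossing a threshold $t$ is also at most $\max\{W^+(t),W^-(t)\}$. The first inequality controls the weight placed on link errors. The second controls imbalance in every link of bounded variation.

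Some overlap is needed to remove $r$. Take $r\le N_0=N_1$ and give every treated patient $(g,m_0)=(0,0)$. Give a control $(0,\varepsilon\sqrt r)$ with probability $1/r$, and $(1,0)$ otherwise. The zero link has $\|e\|_{Q_1}=0$ and $\|e\|_{Q_0}=\varepsilon$. The optimal assignment first fills controls of the first kind. Their capacity divided by $N_1$, say $Z$, has mean one and variance at most one. Hence $\mathbb E\min(1,Z)=1-\tfrac12\mathbb E|Z-1|\ge\tfrac12$, and $b^2\ge r\varepsilon^2/4$.

### 3.4 Optimality and the capacity boundary

Let $g(x)=x$ on $[0,1]$. Let $\mathcal P$ contain the future laws that satisfy A1, A4 and $0\le m_0\le D$, and have $\|m_0-\varphi\circ g\|_{Q_0}\le\varepsilon$ for some nondecreasing $\varphi$ with values in $[0,D]$.

**Theorem 2 (Minimax rate and necessary capacity).** *Suppose $2\le\omega\le N_0$, $\omega\varepsilon^2\le D^2$ and $v\omega\le N_0D^2$. Put*

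$$\Psi=\omega\varepsilon^2+\Big(v+\frac{D^2\omega}{N_0}\Big)\Big(\frac1{N_1}+\frac\omega{N_0}\Big).$$

*(a) Every local map with $r\ge2\omega N_1/(N_0-1)$ has MSE at most $C\Psi$ on $\mathcal P$. The same holds for any other score and covariate space. Every estimator based on the future covariates, treatments and outcomes has worst-case MSE at least $c\Psi$ on $\mathcal P$.*

*(b) Even when $\varepsilon=0$, every outcome-independent map with cap $r$ has worst-case MSE on $\mathcal P$ at least*
$$D^2\Big(1-\frac{rN_0}{\omega N_1}\Big)_+^2.$$

The leading constant in (b) is attained. If $\varepsilon=0$ and $\lambda=r(N_0-1)/N_1<\omega$, then $h\le1-\lambda/\omega$. Theorem 1(a) then gives $b\le D(1-\lambda/\omega)+3D\sqrt{(1+r)/N_1}$.

## 4 Discussion

Order does not reveal which donor is closest in prognosis. The ATT, however, depends on the signed total of the prognosis gaps, and order controls that total. Under overlap, once the cap is twice the peak demand per donor, raising it further costs at most a constant factor in worst-case MSE.

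Theorem 1(a) also handles unbounded prognosis. Clipping a nondecreasing link to $[-T,T]$ gives $V\le2T$ and adds at most $\|(|m_0|-T)_+\|_{Q_0}\le\|m_0^2\|_{Q_0}/(4T)$ to its error. Suppose A4 holds, $m_0$ has a fourth moment and $N_1/N_0$ is bounded. Taking $T=\sqrt{N_1}$ shows that matching with replacement has MSE $O(\|e\|_{Q_0}^2+N_1^{-1})$. These conditions cover the three Gaussian-covariate families of Anonymous (2027), where (1) does not vanish for that rule.

Several restrictions remain. Proposition 1 needs bounded prognosis and noise independent of the covariates. Proposition 2 concerns exact minimizers over finite classes, although Theorem 1 and Corollary 1 apply to scores fitted in any way. Theorem 2 describes what the link error alone can guarantee, and further structure may permit better estimators. We have not optimized the numerical constants.

## Reproducibility statement

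The results are theoretical, and no experiments were run. Appendix A contains the remaining proofs and states the concentration inequalities they use.

## A PROOFS

### A.1 RANKING RISK AND LINK ERROR

Write $m,m',g,g'$ for prognosis and score at $X,X'$, and let $\chi=\tfrac12|\operatorname{sgn}(m-m')-\operatorname{sgn}(g-g')|$.

**Proposition 1(a).** We first prove a small-ball inequality of the kind studied by Alon & Yuster (1995). Partition $\mathbb R$ into half-open cells of length $D$, with $\xi$-probabilities $p_k$. Then

$$0<\sum_kp_k^2\le\pi\le\sum_kp_k(p_{k-1}+p_k+p_{k+1})\le3\sum_kp_k^2.$$

For $0<t\le D$, split each cell into $\lceil D/t\rceil\le2D/t$ equal parts. Two draws in the same part differ by less than $t$. Cauchy–Schwarz therefore gives $\mathbb P(|\xi-\xi'|<t)\ge\pi t/(6D)$.

By symmetry, $q(t)=\mathbb E\operatorname{sgn}(t+\xi-\xi')$ is odd, and $q(t)\ge\mathbb P(|\xi-\xi'|<t)$ for $t>0$. Conditioning on the covariates yields

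$$\mathcal E(g)=\mathbb E\big[|q(m-m')|\,\chi\big]\ge\frac\pi{6D}\,\mathbb E\big[|m-m'|\,\chi\big].\tag{4}$$

Let $p(y)=\mathbb P(m>y\ge m',\ g\le g')$. Since $\chi$ is symmetric and is at least $1/2$ on $\{m>m',\,g\le g'\}$,

$$\int_Ip(y)\,dy=\mathbb E\big[(m-m')_+\mathbf 1\{g\le g'\}\big]\le\mathbb E\big[|m-m'|\,\chi\big]\le6D\mathcal E(g)/\pi.$$

Define $\alpha_y(u)=P(m>y,\,g\le u)$ and $\beta_y(u)=P(m\le y,\,g\ge u)$. Independence gives $\alpha_y(u)\beta_y(u)\le p(y)$. The difference $\alpha_y(u)-\beta_y(u)$ is nondecreasing in $u$, and nonincreasing and right-continuous in $y$. It is nonpositive at $y=\max I$. Hence

$$\varphi(u)=\min\{y\in I:\alpha_y(u)\le\beta_y(u)\}$$

is nondecreasing, and $\varphi(u)\le y$ exactly when $\alpha_y(u)\le\beta_y(u)$.

On the lower set $\{u:\varphi(u)\le y\}$ we thus have $\alpha_y(u)\le\sqrt{p(y)}$. Taking the supremum over that set gives $P(m>y,\,\varphi(g)\le y)\le\sqrt{p(y)}$. On its complement $\beta_y(u)\le\sqrt{p(y)}$, so $P(m\le y,\,\varphi(g)>y)\le\sqrt{p(y)}$. Integrating over $y$,

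$$\mathbb E_P|m-\varphi(g)|\le2\int_I\sqrt{p(y)}\,dy\le2\sqrt{6D^2\mathcal E(g)/\pi}.\qquad\square$$

**Proposition 1(b).** For $t\in I$, let $w(t)=\mathbb P(t+\xi>m'+\xi')$, so that $\mathbb E[B\mid X]=w(m)$. The density condition makes $w$ continuous, with $w(t)-w(t')\ge(t-t')/\sigma$ for $t>t'$. Its inverse, extended by constants, is a nondecreasing $\sigma$-Lipschitz map from $\mathbb R$ to $I$. Put

$$\psi(t)=\mathbb E\,\mathrm{sigmoid}(t-g'),\qquad u=\psi\circ g-w\circ m_0.$$

Outcomes have no ties, so $\mathrm{sigmoid}(d_g)-B$ changes sign when the two patients are exchanged. The derivative of $R$ at $g$ in a bounded direction $k$ is therefore $2\mathbb E_P[uk]$. The loss has second derivative at most $1/4$, which gives

$$R(g+k)\le R(g)+2\mathbb E_P[uk]+\tfrac14\|k\|_P^2.$$

Choosing $k=-4u$ proves

$$4\|u\|_P^2\le R(g)-R_*.\tag{5}$$

The link $\varphi=w^{-1}\circ\psi$ is nondecreasing and satisfies $|m_0-\varphi\circ g|\le\sigma|u|$. $\square$

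### A.2 LEARNING FROM HISTORICAL COMPARISONS

Let $U_n(k)$ be the U-statistic of a symmetric kernel $k$ of order two. We use two published inequalities. If $|k|\le1$ and $\zeta=\operatorname{Var}\mathbb E[k\mid X,Y]$, then (Arcones, 1995)

$$\mathbb P\{U_n(k)\le\mathbb Ek-t\}\le4\exp\{-cnt^2/(\zeta+t)\}.\tag{6}$$

If $|k|\le\ell$, then (Hoeffding, 1963; Clémençon et al., 2008, Appendix A)

$$\mathbb P\{U_n(k)\le\mathbb Ek-t\}\le\exp\Big\{-\frac{\lfloor n/2\rfloor t^2}{2\operatorname{Var}k+4\ell t/3}\Big\}.\tag{7}$$

**Proposition 2(a).** The kernel $k_g=\tfrac12\operatorname{sgn}(Y-Y')\{\operatorname{sgn}(m-m')-\operatorname{sgn}(g-g')\}$ has mean $\mathcal E(g)$, and $U_n(k_{\widehat g})\le0$. With $\eta=\mathbb E[\chi\mid X]$, we have $\zeta\le\mathbb E\eta^2$. The density bound gives

$$\mathbb E\big[|m-m'|\,\chi\mid X\big]\ge\int_0^\infty(\eta-2\bar ft)_+\,dt=\frac{\eta^2}{4\bar f}.$$

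By (4), $\zeta\le24\bar fD\mathcal E(g)/\pi$. Since $\bar fD\ge1\ge\pi$, inequality (6) with $t=\mathcal E(g)$ bounds $\mathbb P\{U_n(k_g)\le0\}$ by $4\exp\{-cn\pi\mathcal E(g)/(25\bar fD)\}$. A union bound completes the proof. $\square$

**Proposition 2(b).** Let $g_*\in\mathcal G$ have risk $R_*$. By (5), its function $u$ vanishes, and so does every directional derivative of $R$ at $g_*$. The loss has curvature at least $\kappa$ on $[-2M,2M]$, so

$$R(g)-R_*\ge\tfrac\kappa2\,\mathbb E(d_g-d_{g_*})^2.$$

The loss is 1-Lipschitz in $d_g$. Hence the excess-loss kernel has variance at most $2\{R(g)-R_*\}/\kappa$, and it is bounded by $\ell$. Apply (7) with $t=R(g)-R_*$ and take a union bound. $\square$

### A.3 DONOR QUEUES AND THE MSE TRANSFER

**Positions.** Let $G$ be the distribution function of $g(X)$ under $(Q_0+Q_1)/2$. Give a unit with tie-breaking mark $U$ the position

$$S=G(g(X)-)+U\{G(g(X))-G(g(X)-)\}.$$

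Under the mixture, $S$ is uniform and $g(X)=G^{-1}(S)$ almost surely (Rüschendorf, 2009). Positions are therefore atomless in both arms. Almost surely they are distinct, lie in $(0,1)$ and follow the ranking of Section 2.3.

**Queues.** Let $n_1(a,t)$ and $n_0(a,t)$ count treated and control positions in the open interval $(a,t)$. Define

$$W^+(t)=\max_{0\le a\le t}\{n_1(a,t)-rn_0(a,t)\},\qquad W^-(t)=\max_{t\le a\le1}\{n_1(t,a)-rn_0(t,a)\},$$

and the loads $L_j^\pm=\min\{r,W^\pm(S_j)\}$. Moving right, $W^+$ rises by one after a treated unit and falls by $L_j^+$ after control $j$. It is thus the queue of Section 3.3, and $\sum_jL_j^+=n_1(0,1)-W^+(1)$. The following facts hold for either sign.

- **(F1)** Deleting $k$ treated units lowers each $W^\pm(t)$ by an amount in $[0,k]$. It raises no load and lowers the total load by at most $k$.
- **(F2)** Deleting control $j$ lowers no other load and raises the total of the others by at most $L_j^\pm$.
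- **(F3)** $\sum_j(L_j^\pm)^2\le N_1+2\sum_{i\in\mathcal T}W^\pm(S_i)$.

Facts (F1) and (F2) follow from the definition of $W^\pm$ and the identity for the total load. For (F3), note that $\sum_jL_j^\pm(L_j^\pm-1)/2$ counts the pairs served by the same control. In each such pair, the earlier unit is waiting when the later one arrives.

**Lemma 1 (Queue domination).** *For a local map, $K_j\le L_j^++L_j^-$. If no unit is at $t$, then*
$$\Big|n_1(t,1)-\sum_{j:S_j>t}K_j\Big|\le\max\{W^+(t),W^-(t)\}.$$

*Proof.* Put $F^+(t)=n_1(0,t)-\sum_{S_j<t}K_j$ and $F^-(t)=n_1(t,1)-\sum_{S_j>t}K_j$. Let $a$ be the position of the last control strictly before $t$ with spare capacity, or $a=0$ if there is none. By locality, every treated unit left of $a$ has its donor at or left of $a$. All controls in $(a,t)$ are full. Hence

$$F^+(t)\le n_1(a,t)-rn_0(a,t)\le W^+(t).$$

Symmetrically, $F^-(t)\le W^-(t)$. The sum $F^+(t)+F^-(t)$ equals $K_j$ at $t=S_j$, and equals zero when no unit is at $t$. Together with $K_j\le r$, this proves both claims. $\square$

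**Covered units.** The measure $Q_1\wedge\lambda Q_0$ has mass $1-h$. Independently mark each treated unit as *covered* with probability $\{d(Q_1\wedge\lambda Q_0)/dQ_1\}(X_i)$. The number $N_u$ of uncovered units is $\mathrm{Binomial}(N_1,h)$ and is independent of the controls. In particular,

$$\|N_u\|_2\le N_1h+\sqrt{N_1h(1-h)}.\tag{8}$$

Let $\rho$ be the subprobability law of a covered position and $\rho_0$ the law of a control position, so that $\rho\le\lambda\rho_0$. A tilde denotes queues and loads computed after deleting the uncovered units.

**Lemma 2 (Queue moments).** *Fix $t$. With at most $N_1$ iid treated units and at least $N_0-1$ iid controls, $\mathbb E\widetilde W^\pm(t)\le\nu$. If $r\ge\mu$, then also $\mathbb E\widetilde W^+(t)^2+\mathbb E\widetilde W^-(t)^2\le\Gamma^2$.*

*Proof.* By monotonicity, it suffices to take exactly $N_1$ treated units and $N_0-1$ controls.

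*Poisson comparison.* Fix a configuration and two additional units from the same arm. An uncovered unit counts in no interval. Let $w_0,w_1,w_2,w_{12}$ be the values of $\widetilde W^+(t)$ with neither, the first, the second and both units added.

The intervals attaining $w_1$ and $w_2$ share the endpoint $t$, so they are nested. For treated units, bound $w_{12}$ below using the larger interval and $w_0$ using the smaller. For controls, do the reverse. In both cases $w_0+w_{12}\ge w_1+w_2$, and $w_1,w_2$ lie between $w_0$ and $w_{12}$. Every nondecreasing convex $f$ on $[0,\infty)$ therefore satisfies

$$f(w_0)+f(w_{12})\ge f(w_1)+f(w_2).$$

Taking expectations shows that $\mathbb Ef(\widetilde W^+(t))$ is convex in each sample size when the other is fixed. By Jensen's inequality, applied twice, it can only increase when the sizes become independent Poisson variables with the same means.

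Covered positions and control positions are then independent Poisson processes, with intensities $N_1\rho$ and $(N_0-1)\rho_0\ge N_1\rho/\mu$. Thin the controls to intensity $N_1\rho/\mu$, which can only lengthen the queue. Reading the points leftward from $t$, the queue length is now the maximum of a random walk started at zero. Its iid steps equal $+1$ with probability $\mu/(1+\mu)$ and $-r$ otherwise. The number of steps is independent of their values and has mean $N_1(1+1/\mu)\rho((0,t))$.

*Spare capacity.* If $r>\mu$, choose $z\in(0,1)$ with $z+\dots+z^r=\mu$. Then $\mu/z+z^r=1+\mu$, so $z^{-\Sigma}$ is a martingale, where $\Sigma$ is the walk. The maximal inequality bounds the probability of reaching level $k$ by $z^k$. Since $rz^r\le\mu$,

$$\frac z{1-z}=\frac\mu{1-z^r}\le\nu.$$

Summing the tails gives a first moment at most $\nu$ and a second moment at most $\nu+2\nu^2$.

*Critical capacity.* If $r\ge\mu$, replace each step $-r$ by $-\mu$. This can only raise the maximum, and the new steps have mean zero and variance $\mu$. Doob's $L^2$ inequality gives

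$$\mathbb E\widetilde W^+(t)^2\le4N_1(1+\mu)\,\rho((0,t)).$$

The same arguments apply to $\widetilde W^-(t)$, with $\rho((t,1))$. Adding the two sides proves the lemma. $\square$

Condition on one unit and apply Lemma 2 to the others, at that unit's position. With (F3) applied to the covered units, this gives

$$\mathbb E[\widetilde L_j^\pm\mid X_j]\le\min\{r,\nu\},\qquad\mathbb E\sum_j(\widetilde L_j^\pm)^2\le N_1\min\{r,1+2\nu\}.\tag{9}$$

We repeatedly use that $r\ge k\mu$ implies $\nu\le k\mu/(k-1)$ for $k>1$.

**Lemma 3 (Donor reuse).** *The counts of a local map split into nonnegative parts $K_j=K_j'+K_j''$ such that*
$$K_j'\le\widetilde L_j^++\widetilde L_j^-,\qquad\sum_jK_j''\le2N_u,\qquad\mathbb E[K_j'\mid X_j]\le3\mu,\qquad\mathbb E\sum_j(K_j')^2\le(4+9\mu)N_1.$$

*Proof.* Set $K_j'=\min\{K_j,\widetilde L_j^++\widetilde L_j^-\}$. Lemma 1 gives $K_j''\le\sum_\pm(L_j^\pm-\widetilde L_j^\pm)$, and (F1) bounds the total by $2N_u$.

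By (9), $\mathbb E[K_j'\mid X_j]\le\min\{r,2\nu\}$. This is at most $3\mu$, as seen by separating the cases $r<3\mu$ and $r\ge3\mu$.

Likewise, $\mathbb E\sum_j(K_j')^2\le N_1\min\{r,4+8\nu\}$. Separating the cases at $r=9\mu$ gives the last claim. $\square$

**Proof of (2).** Condition on the covariates and the donor map. The outcome residuals are independent and centered, so the usual decomposition (Abadie & Imbens, 2006) gives

$$\mathbb E(\widehat\tau-\tau_X)^2\le b^2+\frac v{N_1^2}\Big(N_1+\mathbb E\sum_jK_j^2\Big).$$

We have both $\sum_jK_j^2\le rN_1$ and $K_j^2\le(K_j')^2+2rK_j''$. Lemma 3 and $\mathbb EN_u=N_1h$ prove (2).

**Theorem 1(a).** The average prognosis gap equals

$$\Delta_\varphi+\frac1{N_1}\sum_{i\in\mathcal T}e(X_i)-\frac1{N_1}\sum_{j\in\mathcal C}K_je(X_j),\tag{10}$$

where $\Delta_\varphi$ is the average gap in $\varphi\circ g$. For a bounded nondecreasing $f$ on $(0,1)$,

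$$\sum_i\{f(S_i)-f(S_{J(i)})\}=\int_{\inf f}^{\sup f}\Big[\sum_i\mathbf 1\{f(S_i)>y\}-\sum_jK_j\mathbf 1\{f(S_j)>y\}\Big]dy.$$

Each set $\{f>y\}$ is an upper interval, and almost surely no unit lies at its endpoint. Lemma 1, (F1) and Lemma 2 bound the $L^2$ norm of the integrand by $\|N_u\|_2+\Gamma$. The function $\varphi\circ G^{-1}$ is a difference of two nondecreasing functions whose oscillations sum to at most $V$. Minkowski's integral inequality yields

$$\|\Delta_\varphi\|_2\le V(\|N_u\|_2+\Gamma)/N_1.\tag{11}$$

The second term of (10) has norm at most $\|e\|_{Q_1}$. For the third, Cauchy–Schwarz and Lemma 3 give

$$\mathbb E\Big(\sum_jK_j'e(X_j)\Big)^2\le N_1\,\mathbb E\sum_jK_j'e(X_j)^2\le3\mu N_1N_0\|e\|_{Q_0}^2,$$

$$\mathbb E\Big(\sum_jK_j''e(X_j)\Big)^2\le\mathbb E\Big[2N_u\,r\sum_je(X_j)^2\Big]=2rhN_1N_0\|e\|_{Q_0}^2.$$

The equality uses the independence of $N_u$ and the controls. Using $K_j\le r$ directly instead gives $\mathbb E(\sum_jK_je(X_j))^2\le rN_1N_0\|e\|_{Q_0}^2$. These bounds, with (8) and (11), prove (a).

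**Theorem 1(b).** Now $|e|\le D$ and $V\le D$. Put $Z^\pm=\sum_j\widetilde L_j^\pm|e(X_j)|$. Since $\min\{r,\nu\}\le2\mu$, (9) gives $\mathbb EZ^\pm\le2\mu N_0\mathbb E_{Q_0}|e|$.

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z^{(k)})^2$ whenever $Z$ is a function of independent units and $Z^{(k)}$ does not depend on unit $k$. Take $Z^{(k)}$ to be the value after deleting that unit. By (F1), deleting a treated unit changes $Z^\pm$ by at most $D$. By (F2), deleting control $j$ removes a term in $[0,D\widetilde L_j^\pm]$ and adds an amount in the same interval. Since $\min\{r,1+2\nu\}\le1+3\mu$, (9) gives

$$\operatorname{Var}Z^\pm\le D^2\Big\{N_1+\mathbb E\sum_j(\widetilde L_j^\pm)^2\Big\}\le3D^2N_1(1+\mu).$$

Write $\gamma=D\sqrt{(1+\mu)/N_1}$. By (8), $D\|N_u\|_2/N_1\le Dh+\gamma/2$. We bound the norms of the three terms in (10).

- By (11), the first is at most $Dh+5\gamma/2$.
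- The definition of $h$ gives $\mathbb E_{Q_1}|e|\le\lambda\mathbb E_{Q_0}|e|+Dh$, and $\operatorname{Var}_{Q_1}|e|\le D^2/4$. The second is therefore at most $\lambda\mathbb E_{Q_0}|e|+Dh+\gamma/2$.
- By Lemma 3, $\sum_jK_j|e(X_j)|\le Z^++Z^-+2DN_u$. The third is therefore at most $(4\mu N_0/N_1)\mathbb E_{Q_0}|e|+2Dh+(2\sqrt3+1)\gamma$.

Summing proves (b), because $\lambda\le\mu N_0/N_1$ and $4+2\sqrt3<8$.

**Theorem 1(c).** Let $J^*$ be the optimal assignment for the score $m_0$. Since $\varphi$ is affine, $J$ minimizes $|\varphi\circ g|_J$. As in Anonymous (2027), two triangle inequalities give

$$|m_0|_J\le|m_0|_{J^*}+|e|_{J^*}+|e|_J.$$

Each map is local for its own score. If $h=0$, then $K_j''=0$, so Lemma 3 gives $\mathbb E[K_j\mid X_j]\le\bar r$ for both maps. If $h>0$, the cap gives the same inequality. Each error term thus has $L^2$ norm at most $\|e\|_{Q_1}+\sqrt{\bar rN_0/N_1}\,\|e\|_{Q_0}$. Finally, $b\le\big\||m_0|_J\big\|_2$, and Minkowski's inequality proves (c). $\square$

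### A.4 MINIMAX RATE AND NECESSARY CAPACITY

**Upper bound.** Apply Theorem 1(a) with $\lambda=\omega$. Then $h=0$, $\|e\|_{Q_1}\le\sqrt\omega\,\varepsilon$ and $\mu/N_1\le2\omega/N_0$. Since $r\ge2\mu$, we have $\nu\le2\mu$ and $\Gamma^2\le4\mu+16\mu^2$. Substitution in (2) gives $C\Psi$.

**Lower bound.** Suppose two data laws are at total variation distance $d$ and have constant targets differing by $a$. The inequality $(x-\theta)^2+(x-\theta')^2\ge(\theta-\theta')^2/2$ shows that every estimator has MSE at least $a^2(1-d)/4$ under one of them.

Throughout, $Q_0$ is uniform. In the first three constructions, $Q_1$ is uniform on $E_0=(1-1/\omega,1]$ and $m_0$ is nondecreasing, so the link error is zero. The first two are needed only when $v>0$.

*Treated noise.* Take $m_0=0$ and $N(0,v)$ errors. Compare $m_1=0$ with $m_1=\sqrt{v/N_1}$. The Kullback–Leibler divergence is $1/2$, so Pinsker's inequality gives $d\le1/2$. The worst-case MSE is at least $v/(8N_1)$.

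*Control noise.* Take $m_1=0$ and the same errors. Compare $m_0=0$ with $m_0=\sqrt{v\omega/N_0}\,\mathbf 1_{E_0}\le D$. The divergence is again $1/2$, giving $v\omega/(8N_0)$.

*Missing donors.* Take $m_1=0$ and no noise. Compare $m_0=0$ with $m_0=D\mathbf 1\{x>1-1/N_0\}$, using the same covariates. With probability $(1-1/N_0)^{N_0}\ge1/4$, no control exceeds the threshold and the two data sets coincide. The targets differ by $DZ/N_1$, where $Z\sim\mathrm{Binomial}(N_1,\omega/N_0)$ is independent of that event. Apply the pointwise inequality above on the event. Since $\mathbb EZ^2\ge\max\{\mathbb EZ,(\mathbb EZ)^2\}$, the worst-case MSE is at least

$$\frac{D^2}{16}\max\Big\{\frac\omega{N_0N_1},\ \frac{\omega^2}{N_0^2}\Big\}.$$

*Link error.* Split $[0,1]$ into $k$ equal blocks and view each block as a circle. In each, mark two disjoint arcs of relative length $1/\omega$. Rotate each pair uniformly at random, independently across blocks. Let $E$ and $E'$ be the unions of the first and second arcs.

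Take $m_0=\sqrt\omega\,\varepsilon\mathbf 1_E$, $m_1=0$ and no noise. Compare $Q_1=Q_0(\cdot\mid E)$ with $Q_1=Q_0(\cdot\mid E')$. Every resulting law lies in $\mathcal P$, with $\varphi=0$. The targets are $-\sqrt\omega\,\varepsilon$ and $0$.

Average each data law over the rotations. In both mixtures, the block indices of the units are iid uniform. Given distinct indices, the covariates are independent and uniform within their blocks. The control outcomes are then iid copies of $\sqrt\omega\,\varepsilon\cdot\mathrm{Bernoulli}(1/\omega)$, independent of the covariates. The two mixtures thus agree on this event, and $d\le(N_0+N_1)^2/k$. Letting $k\to\infty$ gives the lower bound $\omega\varepsilon^2/4$.

The largest of the four bounds is at least $c\Psi$, which proves Theorem 2(a).

**Capacity.** Take $Q_1$ uniform on $E_0$ and $m_0=D\mathbf 1_{E_0}$. If $Z$ controls fall in $E_0$, at most $rZ$ treated units have donors there. Every other pair has prognosis gap $D$, so the average gap is at least $D(1-rZ/N_1)$. Since $\mathbb EZ=N_0/\omega$, Jensen's inequality proves Theorem 2(b). $\square$
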